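# A sharp noise threshold for momentum SGD under global gradient domination and bounded, polynomially controlled noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent rate theorem for stochastic gradient descent (SGD) under global gradient domination assumes that the iterates stay in a compact set. We ask when this holds automatically, and whether the theorem extends to momentum SGD (MSGD) with fixed friction. We consider coercive, gradient dominated objectives with locally Lipschitz gradient, bounded initial data, and sufficiently small steps of order $n^{-\gamma}$, $\frac12<\gamma<1$. The martingale noise is bounded by a power of the accumulated step size, which gives a bound of order $n^\sigma$.

For SGD the compactness assumption can be dropped when $\sigma\le0$. For MSGD it can be dropped, with the same rates, when $\sigma<(\gamma-1)/2$, and this threshold is sharp. For any friction and noise amplitude we construct a smooth objective on the plane on which MSGD with uniform noise, started at rest at the minimizer, is unbounded with positive probability. This happens for all $(\gamma-1)/2\le\sigma\le0$ and all sufficiently small steps. In this range we also find the exact Hessian growth exponent below which one compact set contains the iterates for all small steps.

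## 1 Introduction

Stochastic gradient descent goes back to Robbins and Monro [2], and momentum to Polyak [3]. For nonconvex objectives, their rates are commonly derived from the gradient domination inequality $|\nabla f|\ge \text{Ł}(f-f^*)^\beta$. Węgrzyn [1] obtained such rates for SGD with steps of order $n^{-\gamma}$ and noise of order $n^\sigma$. He also showed that, for $\beta>\frac12$, global domination and a globally Lipschitz gradient force $f$ to be constant. His theorem for $\beta>\frac12$ therefore assumes that the iterates almost surely stay in a deterministic compact set. He asks whether similar results hold for momentum SGD.

In this paper we determine how far the compactness assumption can be removed when the noise is bounded. For SGD it suffices that the noise does not grow. For MSGD the noise must decay fast enough that $\sum\gamma_n\sigma_n^2<\infty$. Otherwise both almost sure convergence and convergence in expectation can fail, however small the steps are.

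The example rests on the following mechanism. A particle oscillating across a narrow valley feels a mean force along the valley, and this force depends on the amplitude. We shape the valley so that, at every height, some amplitude cancels the slope. This gives a continuous family of periodic orbits that leads uphill without end. To climb it, the noise only has to compensate friction and move the particle slowly from orbit to orbit. The force required is comparable to the speed of the particle, which stays small while the gradient tends to infinity.

## 2 Literature review and classification of our contribution

Rates under gradient domination were obtained by Fatkhullin et al. [4], Liu and Yuan [5] and Weissmann et al. [6]. The last two papers also treat momentum with a constant coefficient, for globally Lipschitz gradients. Masiha et al. [7, Theorem 2.1] proved, as does [1, Lemma 4.9], that the globally smooth and globally dominated class is trivial for $\beta>\frac12$. Their stochastic lower bound matches the rate of SGD provided that its trajectory stays in the dominated region.

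We use the MSGD scheme of Dereich and Kassing [8], whose momentum coefficient $1-\mu\gamma_n$ tends to one. They prove convergence under polynomially controlled noise on the event that the iterates stay bounded. Our positive results use their Lyapunov function, which is of the type introduced by Haraux and Jendoubi [9].

Sontag [10] showed that conditions of Polyak–Łojasiewicz type make the gradient flow input-to-state stable, so that bounded disturbances give bounded trajectories. Our statement for SGD is the elementary discrete form of this fact. Cui, Jiang and Sontag [11] give high-probability bounds for first and second order dynamics driven by white noise, using a globally Lipschitz gradient or a tuned learning rate.

Two other kinds of instability are known. The heavy ball method can cycle for particular fixed steps [12]. Euler schemes with superlinear drift can explode after a large Gaussian increment [13], and our Lemma 4.4 adapts that argument. In our example the steps are arbitrarily small, the noise is bounded and may tend to zero, and SGD converges on the same function. The mean force of a rapid oscillation is a classical idea [14, §30], as is transport against a load by a ratchet [15]. To our knowledge, the examples and thresholds below are new.

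**Table 1.** Known and new results. The exponent $\alpha^*$ is defined in (3.3).

| Result | Scheme | Source of stability | Conclusion |
|---|---|---|---|
| [1, Theorem 4.7] | SGD | compact set assumed | rates |
| [8] | MSGD | event of boundedness | convergence |
| Theorem 4.7 | SGD | bounded noise, $\sigma\le0$ | rates of [1] |
| Theorem 4.7 | MSGD | bounded noise, $\sigma\le 0$, and one of: $\sigma<\frac{\gamma-1}2$; Hessian growth below $\alpha^*$; $d=1$ | rates of [1] |
| Theorem 4.8 | MSGD | example with Hessian growth $\alpha^*$, $\frac{\gamma-1}2<\sigma\le0$ | no compact set serves all small steps |
| Theorem 4.9 | MSGD | one example for all $\frac{\gamma-1}2\le\sigma\le0$ | divergence with positive probability |

## 3 Mathematical background

We write $A\lesssim B$ if $A\le CB$ with a constant independent of the running variables, and $A\asymp B$ if also $B\lesssim A$. We put $f^*=\inf f$.

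**Assumption 1.** The function $f\in C^1(\mathbb R^d)$ has a locally Lipschitz gradient and compact sublevel sets. For some $\beta\in[\frac12,1]$ and $\text{Ł}>0$, it satisfies $|\nabla f|\ge \text{Ł}(f-f^*)^\beta$ on $\mathbb R^d$.

**Definition 3.1.** The function $f$ has *Hessian growth* $\alpha\ge0$ if $f\in C^2$ and $\|\nabla^2f\|\lesssim(1+f-f^*)^\alpha$.

### 3.1 Stochastic gradient descent with and without momentum

On a filtered probability space, SGD is the recursion
$$X_{n+1}=X_n+\gamma_{n+1}\big(-\nabla f(X_n)+D_{n+1}\big).\tag{3.1}$$
MSGD with friction $\mu>0$ is
$$X_{n+1}=X_n+\gamma_{n+1}V_n,\qquad V_{n+1}=V_n+\gamma_{n+1}\big(-\mu V_n-\nabla f(X_n)+D_{n+1}\big).\tag{3.2}$$
The *state* is $X_n$ for SGD and $(X_n,V_n)$ for MSGD. The initial state is $\mathcal F_0$-measurable.

**Assumption 2.** The steps are $\gamma_n=c\,\bar\gamma_n$, where $c>0$ and $\bar\gamma_n=\Theta(n^{-\gamma})$ is a fixed positive sequence with $\gamma\in(\frac12,1)$. We put $t_n=\gamma_1+\dots+\gamma_n$.

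**Assumption 3.** The noise is a martingale difference sequence, and for some $s>0$ and $\rho\ge0$,
$$|D_n|\le\sigma_n:=s(1+t_{n-1})^{-\rho}.$$

The noise is called *uniform* if $D_n=\sigma_n\xi_n$, with $\xi_n$ uniform on the unit ball and independent of $\mathcal F_{n-1}$.

For each $c$ we have $\sigma_n=\Theta(n^\sigma)$ with $\sigma=-\rho(1-\gamma)$, so the noise assumption of [1] holds. We express the bound through $t_n$ so that lowering $c$ refines the steps without changing the noise bound at a given time. Note that
$$\rho>\tfrac12\iff\sigma<\tfrac{\gamma-1}2\iff\textstyle\sum_n\gamma_n\sigma_n^2<\infty .$$

**Definition 3.2.** Fix $\mu,s,\rho$ and $(\bar\gamma_n)$. A scheme is *confined* on $f$ if, for every bounded set of initial states, there are a compact set and $c_0>0$ with the following property. For all $c\le c_0$ and every noise satisfying Assumption 3, the state almost surely never leaves that compact set.

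Two exponents will appear:
$$r^*=\min\Big\{2\gamma-2\sigma-1,\ \frac{1-\gamma}{2\beta-1}\Big\},\qquad \alpha^*=2\beta+\frac{2\rho}{1-2\rho}\quad(0\le\rho\le\tfrac12).\tag{3.3}$$
A fraction with zero denominator is read as $+\infty$. The first exponent is the rate obtained in [1].

## 4 Main result

### 4.1 Auxiliary results

The first lemma is a version of [1, Lemma 4.6] and [6, Lemma 3.1]. We include a short proof.

**Lemma 4.1.** Let $\gamma_n,\sigma_n$ be as in Assumptions 2 and 3. Let $(Y_n)$ be bounded, nonnegative and adapted, with
$$\mathbb E[Y_{n+1}\mid\mathcal F_n]\le Y_n-c_1\gamma_{n+1}Y_n^{2\beta}+c_2\gamma_{n+1}^2\sigma_{n+1}^2$$
for some $c_1,c_2>0$. Then $n^rY_n\to0$ almost surely and in expectation, for every $r<r^*$.

*Proof.* If $\beta>\frac12$, choose $\vartheta<\frac{1-\gamma}{2\beta-1}$ with $2\beta\vartheta>r+1-\gamma$, and use
$$Y^{2\beta}\ge n^{-\vartheta(2\beta-1)}Y-n^{-2\beta\vartheta}.$$
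If $\beta=\frac12$, the recursion is already linear. In both cases, for large $n$, the process $u_n=n^rY_n$ satisfies
$$\mathbb E[u_{n+1}\mid\mathcal F_n]\le(1-c_3n^{-\gamma'})u_n+b_n$$
with $c_3>0$, $\gamma'<1$ and a summable deterministic sequence $(b_n)$. By the Robbins–Siegmund theorem [16], $u_n$ converges and $\sum n^{-\gamma'}u_n<\infty$ almost surely. Hence $u_n\to0$. The same argument applies to $\mathbb Eu_n$. ∎

Let $H(x,v)=f(x)-f^*+\frac12|v|^2$ and $H_n=H(X_n,V_n)$.

**Lemma 4.2.** Let Assumptions 1–3 hold and fix $h>0$. Let $L\ge\mu^2$ be a Lipschitz constant of $\nabla f$ on all segments contained in $\{f-f^*\le h+1\}$. Put
$$\epsilon=\frac{\mu}{4L},\qquad Y(x,v)=H(x,v)+\epsilon\langle\nabla f(x),v\rangle,\qquad Y_n=Y(X_n,V_n).$$
Then $\frac34H\le Y\le\frac54H$ on $\{H\le h\}$. Moreover, there is $C_h$ such that, for small $c$ and whenever $H_n\le h$, MSGD satisfies
$$H_{n+1}\le H_n+\frac{\gamma_{n+1}}{4\mu}|D_{n+1}|^2+C_h\gamma_{n+1}^2,\tag{4.1}$$
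$$\begin{aligned}Y_{n+1}\le Y_n&-\gamma_{n+1}\Big(\frac\mu2|V_n|^2+\frac\epsilon4|\nabla f(X_n)|^2\Big)\\&+\gamma_{n+1}\langle V_n+\epsilon\nabla f(X_n),D_{n+1}\rangle+C_h\gamma_{n+1}^2|D_{n+1}|^2.\end{aligned}\tag{4.2}$$

*Proof.* Let $f(x)-f^*\le h$, and consider $x-t\nabla f(x)$ for $0\le t\le1/L$. As long as this segment stays in $\{f-f^*\le h+1\}$, the descent inequality shows that $f\le f(x)$ on it. Hence the whole segment stays there, and $t=1/L$ gives $|\nabla f(x)|^2\le2L(f(x)-f^*)$. It follows that $\epsilon|\langle\nabla f,v\rangle|\le\epsilon\sqrt L\,H\le H/4$.

For small $c$, the segment $[X_n,X_{n+1}]$ lies in $\{f-f^*\le h+1\}$. Abbreviate $G=\nabla f(X_n)$, $V=V_n$ and $D=D_{n+1}$. Up to errors $O\big(\gamma_{n+1}^2(|V|^2+|G|^2+|D|^2)\big)$, the increments of $H$ and of $\langle\nabla f,v\rangle$ are at most
$$\gamma_{n+1}\big(-\mu|V|^2+\langle V,D\rangle\big)\quad\text{and}\quad\gamma_{n+1}\big(L|V|^2-\mu\langle G,V\rangle-|G|^2+\langle G,D\rangle\big),$$
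respectively. The first bound gives (4.1). For (4.2), use $\epsilon L=\mu/4$ and $\epsilon\mu|\langle G,V\rangle|\le\frac\epsilon2|G|^2+\frac\mu8|V|^2$. This leaves the dissipation $\frac{5\mu}8|V|^2+\frac\epsilon2|G|^2$. For small $c$, its excess over the dissipation in (4.2) absorbs the errors involving $V$ and $G$. ∎

The next lemma transfers paths of the forced heavy ball equation to MSGD.

**Lemma 4.3.** Let $f\in C^1$, and let $z\in C^2([0,T];\mathbb R^d)$ satisfy $z(0)=\dot z(0)=0$ and
$$|\ddot z+\mu\dot z+\nabla f(z)|\le\tfrac s4(1+t)^{-\rho}.\tag{4.3}$$
For every $\varepsilon>0$ there is $\delta>0$ with the following property. For any positive steps $\gamma_n\le\delta$ there are vectors $d_n$, $|d_n|\le\sigma_n/2$, such that (3.2) with $D_n=d_n$ and $X_0=V_0=0$ satisfies $|X_n-z(t_n)|\le\varepsilon$ whenever $t_n\le T$.

*Proof.* While the times do not exceed $T$, set $V_n=\dot z(t_n)$, $X_n=\sum_{i<n}\gamma_{i+1}\dot z(t_i)$ and
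$$d_{n+1}=\frac{\dot z(t_{n+1})-\dot z(t_n)}{\gamma_{n+1}}+\mu\dot z(t_n)+\nabla f(X_n).$$
Then (3.2) holds. By uniform continuity, both $X_n-z(t_n)$ and $d_{n+1}-(\ddot z+\mu\dot z+\nabla f(z))(t_n)$ tend to zero uniformly as $\delta\to0$. The right side of (4.3) is bounded away from zero on $[0,T]$, so the claim follows. ∎

**Lemma 4.4.** Let Assumptions 2 and 3 hold with $c\le1$, and let $|\nabla f(x)|\ge|x|^2$ for large $|x|$. There is $B$, independent of $c$ and $\rho$, such that the following holds with $R_n=Bn^2/c^2$. If a trajectory of MSGD satisfies
$$|\nabla f(X_n)|>R_n\max\{|X_n|,R_n\}\tag{4.4}$$
for some $n\ge1$, then $\max\{|X_m|,|X_{m+1}|\}\to\infty$ as $m\to\infty$.

*Proof.* Eliminate the velocities from (3.2) and use $\gamma_{n+1}^{-1},\gamma_{n+2}^{-1}\lesssim n/c$. This gives
$$|\nabla f(X_n)|\le Cn^2c^{-2}\big(1+|X_n|+|X_{n+1}|+|X_{n+2}|\big).$$
Choose $B\ge\max\{1,20C\}$ such that $|\nabla f(x)|\ge|x|^2$ for $|x|\ge B$. Then (4.4) implies $|X_m|>9R_n\ge R_m$ for $m=n+1$ or $m=n+2$. For this $m$ we have $|\nabla f(X_m)|\ge|X_m|^2>R_m|X_m|$, so (4.4) holds at $m$. The claim follows by induction. ∎

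### 4.2 Construction lemmas

We first construct a tilted periodic valley. It has no critical point, yet it carries a smooth family of periodic orbits along its whole length.

**Lemma 4.5.** There are $k>0$ and a smooth function $U(p,q)$, $1$-periodic in $p$, such that
$$U=kq^2\ \text{ for }|q|\le\tfrac12\text{ and for }|q|\ge2,\qquad q\,\partial_qU\ge kq^2\ \text{ everywhere},\tag{4.5}$$
and such that $F(p,q)=p+U(p,q)$ has the following property. There are a smooth map $Z=(Z_1,Z_2):\mathbb R^2\to\mathbb R^2$ and a smooth $1$-periodic function $\omega>0$ with $\max Z_2\ge\frac12$ and
$$\begin{gathered}Z(\lambda,\theta+1)=Z(\lambda,\theta),\qquad Z(\lambda+1,\theta)=Z(\lambda,\theta)+(1,0),\\ \omega(\lambda)^2\,\partial_\theta^2Z=-\nabla F(Z).\end{gathered}\tag{4.6}$$

*Proof.* **Step 1: a mean force that points uphill.** Take smooth even functions $w_1,w_2\ge0$ that are positive exactly on $\frac12<|q|<1$ and on $1<|q|<2$, respectively. Put
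$$\bar w_i(a)=\int_0^{\pi/2}w_i(a\cos\tau)\,d\tau .$$
Then $\bar w_1>0$ on $[1,2]$ and $\bar w_2(1)=0<\bar w_2(2)$.

Take a smooth $1$-periodic function $A$ with $A'=-1$ outside $[-\frac18,\frac18]+\mathbb Z$. After multiplying $w_2$ by a constant, we may assume $\bar w_2(2)>\bar w_1(2)\max A'$. Define
$$W(p,q)=A(p)w_1(q)+A(p+\tfrac12)w_2(q),$$
$$J(p,a)=\int_0^{\pi/2}\partial_pW(p,a\cos\tau)\,d\tau=A'(p)\bar w_1(a)+A'(p+\tfrac12)\bar w_2(a).$$

Let $a_0:\mathbb R/\mathbb Z\to[1,2]$ be smooth, equal to $2$ on $[-\frac18,\frac18]$ and to $1$ on $[\frac38,\frac58]$. On the first interval $J(p,a_0(p))$ equals $A'(p)\bar w_1(2)-\bar w_2(2)$. On the second it equals $-\bar w_1(1)$, and elsewhere it equals $-(\bar w_1+\bar w_2)(a_0(p))$. Thus $J(p,a_0(p))<0$ for all $p$, while $J(p,\frac12)=0$.

Consider the compact annulus
$$\mathcal A=\{(p,a):p\in\mathbb R/\mathbb Z,\ \tfrac12\le a\le a_0(p)\}.$$
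By Sard's theorem we can choose a small $b>0$ such that $G_0=b\pi/2+J$ has $0$ as a regular value. For small $b$, the function $G_0$ is positive on the lower boundary of $\mathcal A$ and negative on the upper boundary.

**Step 2: exact periodic orbits.** Let $F_\delta=q^2/2+\delta(bp+W)$. Newton's equations for $F_\delta$ are
$$p''=-\delta(b+\partial_pW),\qquad q''=-q-\delta\,\partial_qW.$$
Start at rest at $(p_0,a)\in\mathcal A$. For $\delta=0$ the solution $(p_0,a\cos\tau)$ crosses $q=0$ transversally at $\tau=\pi/2$. For small $\delta$, the implicit function theorem gives a crossing time $\tau_\delta(p_0,a)$ near $\pi/2$, smooth in $(\delta,p_0,a)$. Integrating along the solution, put
$$G_\delta(p_0,a)=\int_0^{\tau_\delta}(b+\partial_pW)\,d\tau,\qquad\text{so that}\qquad p'(\tau_\delta)=-\delta G_\delta .$$

We have $G_\delta\to G_0$ in $C^1(\mathcal A)$. Fix $\delta>0$ so small that $0$ is still a regular value and the boundary signs are unchanged. The zero set of $G_\delta$ is then a finite union of disjoint smooth circles in the interior of $\mathcal A$.

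At least one of these circles is not contractible. Otherwise each would bound a closed disc, and the complement of the discs would be a connected set containing both boundary curves and no zero of $G_\delta$. An embedded noncontractible circle winds once around the annulus. It therefore lifts to a smooth curve $(p_0(\lambda),a(\lambda))$ with
$$p_0(\lambda+1)=p_0(\lambda)+1,\qquad a(\lambda+1)=a(\lambda).$$

A solution started at rest on this curve is even in $\tau$ and satisfies $q(\tau_\delta)=p'(\tau_\delta)=0$. Since $F_\delta$ is even in $q$, uniqueness of solutions gives $(p,q)(2\tau_\delta-\tau)=(p,-q)(\tau)$. Hence the solution has period $4\tau_\delta$. Let $Z(\lambda,\theta)$ be its value at time $4\tau_\delta\theta$.

Finally, put $F=F_\delta/(\delta b)$, $k=1/(2\delta b)$, $U=kq^2+W/b$ and $\omega=(16\tau_\delta^2\delta b)^{-1/2}$. Then (4.6) holds, and $Z_2(\lambda,0)=a(\lambda)\ge\frac12$. Since $W$ is supported in $\frac12\le|q|\le2$, (4.5) also holds if $\delta$ was chosen small enough. ∎

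We now compress successive cells of this valley. The slope then tends to infinity while the speed on the periodic orbits stays of order $\tau^{-\rho}$. From here on, points of the plane are written $(x,y)$.

**Lemma 4.6.** Let $\beta\in[\frac12,1]$ and $\rho\in[0,\frac12]$. Put $\Phi(p)=p^{1-2\rho}$ if $\rho<\frac12$, and $\Phi(p)=\log p$ if $\rho=\frac12$. There is $f\in C^\infty(\mathbb R^2)$ with the following properties.

(i) It satisfies Assumption 1 with exponent $\beta$, has the origin as its only minimizer, and equals $x^2+y^2$ near the origin.

(ii) If $\rho<\frac12$, it has Hessian growth $\alpha^*$.

(iii) There is a smooth path $z:[0,\infty)\to\mathbb R^2$, vanishing near $\tau=0$, such that $f(z(\tau))\gtrsim\Phi(\tau)$ for large $\tau$ and
$$|z'(\tau)|+|z''(\tau)+\nabla f(z(\tau))|\le C_0(1+\tau)^{-\rho}\qquad(\tau\ge0).\tag{4.7}$$

*Proof.* **Definition of $f$.** Let $\phi$ be smooth and even, with $\phi(x)=x^2$ near $0$ and $\phi'>0$ on $(0,\infty)$. For $x\ge2$, let $\phi(x)=x^{1/(1-\beta)}$ if $\beta<1$, and $\phi(x)=e^x$ if $\beta=1$. Then on $\mathbb R$,
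$$|\phi'|\gtrsim\phi^\beta,\qquad\phi(x)\gtrsim x^2,\qquad|\phi''|\lesssim1+\phi .$$

For large $p$, define $\mathsf x(p)>0$ by $\phi(\mathsf x(p))=\Phi(p)$, and put
$$E=\Phi'\asymp p^{-2\rho},\qquad g=\phi'(\mathsf x)\asymp\Phi^\beta,\qquad\ell=\mathsf x'=\frac Eg,\qquad\Omega=\frac{\sqrt E}{\ell}=\frac g{\sqrt E}.$$
These are the height, slope, length and frequency scale of the $p$-th cell. Each is a constant times a power of $p$ times a power of $\log p$. So the $j$-th derivative of each is $O(p^{-j})$ times the function itself. Moreover, $E$ is nonincreasing, $\ell$ decreases to $0$, $\Omega$ increases to $\infty$, and $\ell\Omega^2=g$.

Fix $x_1>2$ so large that $\ell\le\frac12$ and $\Omega\ge1$ whenever $\mathsf x(p)\ge x_1$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $x\ge x_1$ we use the coordinates $p=\mathsf x^{-1}(x)$ and $q=y/\ell(p)$. Define
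$$f(x,y)=\phi(x)+\phi(y)+S(x,y),\qquad S=\chi(x-x_1)\,E(p)\,U(p,q),$$
with $S=0$ for $x\le x_1$.

**Proof of (i).** Write $\chi$ for $\chi(x-x_1)$. By (4.5), $S\asymp\chi\Omega^2y^2$, so only gradient domination needs proof. It is clear for $x\le x_1$. For $x\ge x_1$, (4.5) gives
$$|\partial_yf|\ge|\phi'(y)|+k\chi\Omega^2|y|.\tag{4.8}$$
If $|y|\le\ell/2$ or $|y|\ge1$, then $S=k\chi\Omega^2y^2$, and so
$$\partial_xf\ge\phi'(x)+k\chi y^2\,\partial_x(\Omega^2)\ge\phi'(x).\tag{4.9}$$

We bound each of $\phi(y)^\beta$, $\phi(x)^\beta$ and $S^\beta$ by a multiple of $|\nabla f|$. The first bound follows from (4.8).

In the strip $x_1\le x\le x_1+1$ we have $S\lesssim\phi(y)$ and $\phi(x)\lesssim1$. There (4.8) and (4.9) give $|\nabla f|\gtrsim1$, which settles the strip.

Now let $x\ge x_1+1$. Then $|\nabla f|\gtrsim g\asymp\phi(x)^\beta$, by (4.9) if $|y|\le\ell/2$ and by (4.8) otherwise. It remains to bound $(\Omega^2y^2)^\beta$.

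- If $|y|\le1$, it is at most $\Omega^2|y|$, and (4.8) applies.
- If $|y|\ge1$ and $\beta<1$, Young's inequality bounds it by $\Omega^2|y|+|y|^{\beta/(1-\beta)}$. This is $\lesssim\Omega^2|y|+|\phi'(y)|$, and (4.8) applies.
- If $|y|\ge1$ and $\beta=1$, then $\Omega^2=e^{2x}/E$. Hence $\partial_x(\Omega^2)\ge2\Omega^2$, and (4.9) applies.

**Proof of (ii).** Where $q$ is bounded, the derivatives of order $j=1,2$ of $(p,q)$ with respect to $(x,y)$ are $O(\ell^{-j})$. Hence, for every $\rho\in[0,\frac12]$,
$$\|\nabla^2S\|\lesssim E/\ell^2=\Omega^2\qquad\text{where $q$ is bounded.}\tag{4.10}$$

Let $\rho<\frac12$. Then $p\ell\asymp\Phi^{1-\beta}\ge1$, so $|\partial_x^j(\Omega^2)|\lesssim\Omega^2(p\ell)^{-j}\lesssim\Omega^2$ for $j=1,2$. For $|q|\ge2$ we have $S=k\chi\Omega^2y^2$, and therefore
$$\|\nabla^2S\|\lesssim\Omega^2(1+y^2)\lesssim\Omega^2+f.$$
Finally,
$$\Omega^2=g^2/E\asymp\Phi^{2\beta}p^{2\rho}=\phi(x)^{\alpha^*}.$$
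Since $\alpha^*\ge1$ and $|\phi''|\lesssim1+\phi$, this proves (ii).

**Proof of (iii).** Let $\Psi(p,q)=(\mathsf x(p),\ell(p)q)$. For $\tau\ge\tau_0$, with $\tau_0$ large, define
$$\theta(\tau)=\int_{\tau_0}^\tau\omega(u)\Omega(u)\,du,\qquad\zeta(\tau)=Z(\tau,\theta(\tau)),\qquad z(\tau)=\Psi(\zeta(\tau)).$$
Extend $z$ smoothly to $[0,\tau_0]$ so that it vanishes near $0$. It suffices to prove (4.7) for large $\tau$.

Below, $E,g,\ell,\Omega$ are evaluated at $\tau$. By (4.6), $\zeta_1=\tau+O(1)$, $\zeta_2=O(1)$, and all derivatives of $Z$ are bounded. Therefore
$$\zeta'=O(\Omega),\qquad\zeta''=-\Omega^2\nabla F(\zeta)+O(\Omega).$$
At the point $\zeta$ we have $D\Psi=\ell\,(I+O(1/\tau))$ and $D^2\Psi=O(\ell/\tau)$. Using $\ell\Omega=\sqrt E$ and $\ell\Omega^2=g$, we obtain
$$z'=O(\sqrt E),\qquad z''=-g\nabla F(\zeta)+O(\sqrt E+g/\tau).$$

On the other hand,
$$f(\Psi(p,q))=\Phi(p)+E(p)U(p,q)+\phi(\ell(p)q).$$
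The gradient of this expression at $\zeta$ is $E\nabla F(\zeta)+O(E/\tau+\ell^2)$. By the chain rule,
$$\nabla f(z)=g\nabla F(\zeta)+O(g/\tau+\ell).$$
The terms of order $g$ cancel, leaving
$$z''+\nabla f(z)=O(\sqrt E+g/\tau+\ell).$$
Here $\sqrt E\asymp\tau^{-\rho}$, $\ell\le\sqrt E$ and $g/\tau\lesssim\Phi(\tau)/\tau\lesssim\tau^{-\rho}$, which proves (4.7). Also $f(z)\ge\Phi(\zeta_1)\gtrsim\Phi(\tau)$. ∎

A rescaling adapts this to any friction and noise amplitude. Let $z$ satisfy (4.7) and let $0<\kappa\le1$. The path $z^\kappa(t)=z(\sqrt\kappa\,t)$ satisfies
$$|\ddot z^\kappa+\mu\dot z^\kappa+\kappa\nabla f(z^\kappa)|\le C_0(1+\mu)\,\kappa^{(1-\rho)/2}(1+t)^{-\rho}.\tag{4.11}$$
Thus $z^\kappa$ satisfies (4.3) for the objective $\kappa f$, once $\kappa$ is small in terms of $C_0$, $\mu$ and $s$.

### 4.3 Convergence rate and divergence theorems

**Theorem 4.7.** Let Assumptions 1–3 hold. Then SGD is confined on $f$. MSGD is confined on $f$ in each of the following cases:

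(a) $\rho>\frac12$;

(b) $\rho\le\frac12$ and $f$ has Hessian growth $\alpha<\alpha^*$;

(c) $d=1$.

In all these cases, for a bounded initial state, all sufficiently small $c$ and every $r<r^*$,
$$f(X_n)-f^*=o(n^{-r})\ \text{ a.s.},\qquad\mathbb E[f(X_n)-f^*]=o(n^{-r}).$$

*Proof.* **SGD and case (c).** Suppose that $\mathcal M$ is a coercive function of the state with locally Lipschitz gradient. Suppose also that, outside a compact set, its derivative in the direction of the update is at most $-1$ for every noise value $|D|\le s$. Choose $h$ so that $\{\mathcal M\le h\}$ contains this compact set and the initial states. For small $c$, a step from $\{\mathcal M\le h\}$ ends in $\{\mathcal M\le h+1\}$, and a step from $\{h<\mathcal M\le h+1\}$ decreases $\mathcal M$. So the scheme is confined.

By Assumption 1, $|\nabla f(x)|\to\infty$ as $|x|\to\infty$. For SGD we may thus take $\mathcal M=f$. For MSGD with $d=1$, take
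$$\mathcal M=2f(x)+\tfrac12v^2+\tfrac12(v+\mu x)^2.$$
Its derivative in the direction of the update is $-\mu v^2-\mu xf'(x)+(2v+\mu x)D$. This tends to $-\infty$ as $|x|+|v|\to\infty$, because $f'(x)\operatorname{sgn}x\to+\infty$ as $|x|\to\infty$.

**Case (a).** Put $I(t)=\frac{s^2}{4\mu}\int_0^t(1+u)^{-2\rho}du$, and fix $h$. We sum (4.1) and use $\sum\gamma_n^2=O(c^2)$. For small $c$, as long as $H_0,\dots,H_{n-1}\le h$, this gives
$$H_n\le H_0+1+I(t_n).\tag{4.12}$$
If $\rho>\frac12$, then $I$ is bounded, and it suffices to choose $h$ above the supremum of the right side.

**Case (b).** Let $h$ be large, and apply Lemma 4.2 with $L\asymp h^\alpha$, so that $\epsilon\asymp h^{-\alpha}$. Define $T_h$ by $I(T_h)=h/8$, and let $n_0$ be the first index with $t_{n_0}\ge T_h$. By (4.12), $H_n\le h/4$ for all $n\le n_0$ when $c$ is small.

For $n\ge n_0$ we have $|D_{n+1}|^2\le\nu_h:=s^2(1+T_h)^{-2\rho}$. If $\rho<\frac12$, then $\nu_h\asymp h^{-2\rho/(1-2\rho)}$. If $\rho=\frac12$, then $\nu_h$ decays exponentially in $h$. Since $\alpha<\alpha^*$, in both cases
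$$\nu_h=o\big(\min\{h,h^{2\beta-\alpha}\}\big)\qquad(h\to\infty).\tag{4.13}$$
For small $c$, $n\ge n_0$ and $H_n\le h$, Young's inequality in (4.2) gives
$$Y_{n+1}\le Y_n-\gamma_{n+1}\Big(\frac\mu4|V_n|^2+\frac\epsilon8|\nabla f(X_n)|^2-\frac{2\nu_h}\mu\Big).$$
If $Y_n\ge h/2$, then $H_n\ge2h/5$. So either $|V_n|^2\ge2h/5$ or $|\nabla f(X_n)|\ge\text{Ł}(h/5)^\beta$. By (4.13), the bracket is then positive, provided that $h$ was chosen large enough.

For small $c$, one step from $\{H\le h\}$ changes $H$ and $Y$ by at most $1$. Suppose that $H_n\le h-1$ and $Y_n\le h/2+1$, as is the case for $n=n_0$. Then $H_{n+1}\le h$ and $Y_{n+1}\le h/2+1$. Hence $H_{n+1}\le\frac43(h/2+1)\le h-1$. Confinement follows by induction.

**Rates.** For MSGD, apply Lemma 4.2 with a level $h$ that bounds all $H_n$. Since $V_n$ is bounded and $\beta\ge\frac12$, we have $|V_n|^2+|\nabla f(X_n)|^2\gtrsim Y_n^{2\beta}$. The conditional expectation of (4.2) therefore gives the hypothesis of Lemma 4.1, and $f(X_n)-f^*\le\frac43Y_n$. For SGD, the descent inequality on the convex hull of the confining set gives that hypothesis for $Y_n=f(X_n)-f^*$, as in [1]. ∎

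The exponent $\alpha^*$ in case (b) cannot be improved.

**Theorem 4.8.** Let $\beta\in[\frac12,1]$, $\rho\in[0,\frac12)$ and $\mu,s>0$. There is $f\in C^\infty(\mathbb R^2)$ that satisfies Assumption 1 with exponent $\beta$, has Hessian growth $\alpha^*$ and the unique minimizer $0$, and has the following properties.

(i) For some smooth $u$ with $|u(t)|\le s(1+t)^{-\rho}$, the solution of
$$\ddot z+\mu\dot z+\nabla f(z)=u,\qquad z(0)=\dot z(0)=0,$$
satisfies $f(z(t))\gtrsim t^{1-2\rho}$ for large $t$.

(ii) Let $K$ be compact and let Assumption 2 hold. For all sufficiently small $c$, depending on $K$, MSGD with uniform noise and $X_0=V_0=0$ leaves $K$ with positive probability. In particular, MSGD is not confined on $f$.

*Proof.* Take the function and path of Lemma 4.6, rescaled as in (4.11). This gives (i). For (ii), choose $T$ with $z^\kappa(T)\notin K$. For small $c$, Lemma 4.3 gives noise values $d_1,\dots,d_n$, with $|d_i|\le\sigma_i/2$, for which $X_n\notin K$. The point $X_n$ depends continuously on the noise, and uniform noise has positive density near these values. ∎

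For $\beta=\frac12$ and $\rho=0$, part (i) shows that the Polyak–Łojasiewicz inequality does not make the heavy ball equation input-to-state stable, even when $\|\nabla^2f\|\lesssim1+f$. The growth $t^{1-2\rho}$ is the fastest possible, because $\dot H\le|u|^2/(4\mu)$.

Our last theorem shows that the threshold $\rho>\frac12$ in case (a) is sharp for convergence itself.

**Theorem 4.9.** Let $\mu,s>0$. There is $\tilde f\in C^\infty(\mathbb R^2)$, with the unique minimizer $0$, that satisfies Assumption 1 for every $\beta\in[\frac12,1]$ and has the following property.

For every sequence $(\bar\gamma_n)$ as in Assumption 2 there is $c_0>0$ such that, for all $c\le c_0$ and all $\rho\in[0,\frac12]$, MSGD on $\tilde f$ with uniform noise and $X_0=V_0=0$ satisfies
$$\mathbb P\Big(\limsup_{n\to\infty}\tilde f(X_n)=\infty\Big)>0,\qquad\limsup_{n\to\infty}\mathbb E\tilde f(X_n)=\infty .$$

*Proof.* Take $f$, $z$ and the notation of Lemma 4.6 with $\beta=1$ and $\rho=\frac12$. Noise values that are admissible for $\rho=\frac12$ are admissible for all smaller $\rho$. We place a wall beside the path, and make it steeper and steeper with height. Smaller steps let MSGD follow the path further, until the wall is too steep for those steps.

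**Step 1: paths into the wall.** Let $Q=\max Z_2=Z_2(\lambda^*,\theta^*)$. Choose $x_2>x_1+1$ larger than the first coordinate of $z$ on $[0,\tau_0]$. Define
$$y_*(x)=\ell(p)\Big(Q+\frac1{\Omega(p)}\Big),\qquad\mathcal W=\{(x,y):x\ge x_2,\ y\ge y_*(x)\}.$$
The function $y_*$ is positive and decreasing, and the path $z$ avoids the closed set $\mathcal W$.

Since $\theta'\gtrsim\Omega$, for each large integer $j$ there is a time $\tau_j=\lambda^*+j+O(1/\Omega(j))$ with $\theta(\tau_j)\in\theta^*+\mathbb Z$. At this time $\zeta_2\ge Q-O(1/\Omega(j))$. So, for a suitable constant $C_1$, raising $z(\tau_j)$ by
$$\varepsilon_j=C_1\ell(j)/\Omega(j)$$
puts it in the interior of $\mathcal W$. Define
$$z_j(\tau)=z(\tau)+\varepsilon_j\,\chi(\tau-\tau_j+1)\,(0,1),\qquad0\le\tau\le\tau_j.$$

This modification is supported in $[\tau_j-1,\tau_j]$. It changes $z'$ and $z''$ by $O(\varepsilon_j)$. By (4.10), it changes $\nabla f(z)$ by $O(\Omega(j)^2\varepsilon_j)=O(\sqrt{E(j)})$. Hence all the paths $z_j$ satisfy (4.7) with one constant. By (4.11), we can fix $\kappa$ such that every $z_j^\kappa$ satisfies (4.3) for $\kappa f$ on $[0,T_j]$, where $T_j=\tau_j/\sqrt\kappa$.

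The set $z_j([0,\tau_j-1])$ has positive distance from $\mathcal W$, and $z_j(\tau_j)$ is an interior point of $\mathcal W$. Lemma 4.3 therefore gives numbers $\delta_j>0$, which we take strictly decreasing to $0$, with the following property.

> $(*)$ If all steps are at most $\delta_j$, there are noise values $d_i$ with $|d_i|\le\frac s2(1+t_{i-1})^{-1/2}$ for which MSGD on $\kappa f$ enters $\mathcal W$. At the first entrance index $n$ we have $t_n\le T_j$, and $X_n$ is within distance $1$ of $z_j([\tau_j-1,\tau_j])$.

**Step 2: the wall.** Let $B_j$ be the closed $2$-neighbourhood of $z_j([\tau_j-1,\tau_j])$, and put
$$N_j=T_j+\frac1{\delta_{j+1}}+\max_{(x,y)\in B_j}|(x,y)|.$$
The first coordinates of points of $B_j$ tend uniformly to infinity. So there is a smooth nondecreasing function $M\ge1$ with $M(x)\ge e^{N_j}$ for all $(x,y)\in B_j$.

Let $\psi(v)=e^{v-1/v}$ for $v>0$ and $\psi(v)=0$ otherwise. Then $\psi'\ge\psi$ everywhere, and $\psi'\ge1$ on $[1,\infty)$. Define
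$$\tilde f=\kappa(f+P),\qquad P(x,y)=\chi(x-x_2)\,\psi\big(M(x)(y-y_*(x))\big).$$
This function does not depend on the steps.

The term $P$ is smooth and nonnegative, and it vanishes outside $\mathcal W\subset\{y>0\}$. It satisfies $\partial_xP\ge0$ and $\partial_yP\ge P$. Therefore (4.8) and (4.9) remain true for $f+P$, with an extra term $P$ on the right side of (4.8). The proof of Lemma 4.6(i) then gives $|\nabla\tilde f|\gtrsim\tilde f$.

In particular, the origin is the only critical point. Since $\tilde f=\kappa(x^2+y^2)$ near it, we also have $|\nabla\tilde f|\gtrsim\tilde f^{1/2}$ on the compact set $\{\tilde f\le1\}$. Hence Assumption 1 holds for every $\beta\in[\frac12,1]$. As $\tilde f$ grows at least exponentially, Lemma 4.4 applies to it.

**Step 3: escape.** Fix $(\bar\gamma_n)$. For small $c$, choose $j$ with
$$\delta_{j+1}<c\max_n\bar\gamma_n\le\delta_j.$$
Then $1/c\lesssim N_j$, and $j\to\infty$ as $c\to0$.

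Take $(d_i)$ and $n$ from $(*)$. We have $n\ge2$, because $X_0=X_1=0$. The points $X_0,\dots,X_{n-1}$ lie outside $\mathcal W$, so the same noise values produce the same $X_0,\dots,X_n$ for $\tilde f$.

Now add $\frac s4(1+T_j)^{-1/2}(0,1)$ to $d_{n-1}$. The noise values still satisfy $|d_i|\le\frac34\sigma_i$. The points $X_0,\dots,X_{n-1}$ do not change, and $X_n$ is raised by
$$\Delta=\tfrac s4\,\gamma_{n-1}\gamma_n(1+T_j)^{-1/2}.$$
For small $c$ we have $\Delta\le1$. The new point $X_n=(x,y)$ then lies in $B_j$ and satisfies $x\ge x_2+1$ and $y-y_*(x)\ge\Delta$.

From $c\,n^{1-\gamma}\lesssim t_n\le T_j$ we get $n\lesssim N_j^{2/(1-\gamma)}$. So, up to constants, $1/\Delta$, $R_n$ and $|X_n|$ are bounded by a fixed power of $N_j$. On the other hand, $M(x)\ge e^{N_j}$. For small $c$ it follows that $M(x)\Delta\ge1$, and then
$$|\nabla\tilde f(X_n)|\ge\kappa\,\partial_yP(X_n)\ge\kappa e^{N_j}>R_n\max\{|X_n|,R_n\}.$$

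This is (4.4). By continuity it persists for noise values near $(d_1,\dots,d_{n-1})$, so it has positive probability. On that event, Lemma 4.4 gives $\tilde f(X_m)+\tilde f(X_{m+1})\to\infty$. Fatou's lemma gives the statement about expectations. ∎

**Remark 4.10.** By Theorem 4.7, SGD on $\tilde f$ with the same noise and small steps converges at the rates of [1]. The divergence of MSGD in Theorem 4.9 is a rare event. Indeed, apply (4.2) with $h=2$, stop when $H_n$ first exceeds $1$, and take expectations. This bounds its probability by $O(c^2)$. It nevertheless rules out convergence both almost surely and in expectation.

**Remark 4.11.** The restriction $\sigma\le0$ is necessary for the confinement of SGD. Suppose that the noise is uniform with $\rho<0$, and that SGD almost surely stays in a compact set on which $|\nabla f|\le G$. For every $N$, with positive probability the first coordinates of $\xi_1,\dots,\xi_N$ all exceed $\frac12$. The first coordinate of $X_N-X_0$ is then at least $\sum_{n\le N}\gamma_n(\sigma_n/2-G)$. This sum tends to infinity, a contradiction. So for growing uniform noise, no objective satisfies the compactness hypothesis of [1, Theorem 4.7].

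## 5 Conclusions and future research

For coercive objectives, bounded noise as in Assumption 3 and small steps, the rates of [1] hold for SGD without a compactness assumption whenever $\sigma\le0$. They extend to MSGD on the whole class exactly when $\sigma<(\gamma-1)/2$. The extension fails at the threshold itself, and it fails in dimension two, the smallest dimension in which failure is possible. For $(\gamma-1)/2<\sigma\le0$, Hessian growth $\alpha$ guarantees confinement exactly when
$$\alpha<2\beta-\frac{2\sigma}{1-\gamma+2\sigma}.$$

Theorem 4.8 concerns confinement only, and the wall in Theorem 4.9 has much faster curvature growth. We have not determined the smallest Hessian growth at which almost sure convergence fails. We also do not know whether either example can be a polynomial.
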